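# Sharp rates of bootstrap approximation for polynomial local spatial statistics without moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Apart from global normalizing factors, a local spatial statistic is a function of $k$ of the $n$ observations on a map. Resampling these values is a $k$ out of $n$ bootstrap. We determine its accuracy for statistics whose level sets are described by a bounded number of polynomials of bounded degree, with arbitrary coefficients. For independent observations from any common distribution, the bootstrap error, taken simultaneously over all such statistics, obeys a Dvoretzky–Kiefer–Wolfowitz inequality with effective sample size $n/k$. For every fixed data set, the bootstrap distribution is within $O(k/n)$ of the permutation distribution. Both orders are optimal in the worst case, and neither requires moments, continuity or a limit law. With the global normalizing factors held at their observed values, the results cover the local Getis–Ord, Moran and Geary statistics and the LOSH statistic with squared residuals, for arbitrary weights.

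**MSC:** Primary 62G09; secondary 60E15, 62H11

**Keywords:** Local spatial statistic; $m$ out of $n$ bootstrap; Dvoretzky–Kiefer–Wolfowitz inequality; Permutation test; Polynomial threshold function

## 1 Introduction

Local statistics are used to locate the parts of a map in which values cluster or vary unusually. Standard examples are Getis and Ord's $G_i$ [10], the local Moran and Geary statistics $I_i$ and $c_i$ [1], and the local spatial heteroscedasticity (LOSH) statistic [22]. Their null distributions are usually obtained by permutation or by the bootstrap [1, 26].

Mei, Xu and Chen [20] proved that the bootstrap is consistent for $G_i$, $I_i$ and $c_i$. They treated each statistic separately, at one location, with binary weights and a continuous population of finite variance. They left open a common theory for local statistics and the rate of convergence. A useful theory should also be uniform over statistics, since an analyst examines many locations, weights and neighborhood sizes on one data set.

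Write $k$ for the number of neighbors and $n$ for the sample size. The problem is easy when $k^2/n\to0$, because a bootstrap neighborhood then rarely contains a repeated observation. Beyond this range, the general theory of the $k$ out of $n$ bootstrap assumes a limit law and a condition on the effect of ties [3]. The sample mean is understood for populations in a domain of attraction [2]. Subsampling without replacement avoids ties and has distribution-free guarantees, but these concern one statistic at a time [23, 24].

Simultaneous approximation has been studied in learning theory, in the related model where each of the $k$ coordinates has its own sample. For events whose one-coordinate sections have bounded Vapnik–Chervonenkis (VC) dimension, the known rate is $k/\sqrt n$; see [13] and its references. The rate $\sqrt{k/n}$ is known for alphabets of bounded size and, up to logarithms, for monotone problems [11]. Sampling with and without replacement are known to differ by $O(k/n)$ for alphabets of bounded size [7] and on product sets [5]. These results do not reach the range $k=o(n)$ for, say, a general quadratic form in continuous data.

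This paper proves two bounds for statistics of bounded polynomial complexity. For i.i.d. data, the bootstrap estimates the laws of all these statistics simultaneously with error $O(\sqrt{k/n})$. For arbitrary data, it reproduces their permutation laws with error $O(k/n)$. In both problems $k=o(n)$ is necessary and sufficient for uniform consistency. Thus one sample, larger than $k$ by any diverging factor, determines the laws of all polynomials of degree $d$ in $k$ independent observations. This holds although the corresponding class of events has VC dimension of order $k^d$, and although the bootstrap law and the true law may be mutually singular.

Section 2 states the results and Sect. 3 proves them. Section 4 applies them to tests of local association, and Sect. 5 contains final remarks.

## 2 Main results

The observations take values in a measurable space $\Omega$. Let $V$ be a vector space of measurable real functions on $\Omega$ that contains the constants and has finite dimension $D$.

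**Definition 1** Let $\mathcal P_{k,d}(V)$ be the linear span of the functions
$$
z=(z_1,\dots,z_k)\mapsto\prod_{a\in S}v_a(z_a),\qquad S\subset\{1,\dots,k\},\quad |S|\le d,\quad v_a\in V .
$$
Let $\mathcal S_k=\mathcal S_k(V,d,r)$ be the class of sets
$$
\{z\in\Omega^k:(\operatorname{sgn}p_1(z),\dots,\operatorname{sgn}p_r(z))\in\Sigma\},
$$
where $p_1,\dots,p_r\in\mathcal P_{k,d}(V)$ and $\Sigma\subset\{-1,0,1\}^r$. A statistic $T:\Omega^k\to\mathbb R$ is *of type $(V,d,r)$* if $\{T\le x\}\in\mathcal S_k$ for every real $x$.

For $\Omega=\mathbb R$ and $V=\operatorname{span}(1,x,\dots,x^d)$, the space $\mathcal P_{k,d}(V)$ contains every polynomial of degree at most $d$ in $k$ variables. No symmetry or condition on the coefficients is imposed.

Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$. A bootstrap sample of size $k$ has the product law $F_n^k$.

**Theorem 1** *Let $X_1,X_2,\dots$ be i.i.d. with any distribution $F$ on $\Omega$, and put*
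$$
\Delta_{n,k}=\sup_{A\in\mathcal S_k}\bigl|F_n^k(A)-F^k(A)\bigr| .
$$
*There is $c>0$, depending only on $D,d,r$, such that for all $n,k\ge1$ and $\varepsilon>0$,*
$$
P\Bigl(\sup_{m\ge n}\Delta_{m,k}>\varepsilon\Bigr)\le2\exp(-cn\varepsilon^2/k). \tag{1}
$$
*In particular, $\Delta_{n,k_n}\to0$ in probability, uniformly in $F$, if $k_n/n\to0$. The convergence is almost sure if $k_n\log\log n/n\to0$.*

The proof bounds the supremum by a measurable variable, so $P$ may be read as outer probability. For $k=1$ and half-lines, (1) gives the inequality of [8], up to constants. Since all statistics are controlled on one event, the statistic may be chosen after seeing the data.

**Theorem 2** *Let $x_1,\dots,x_n$ be any points of $\Omega$, with empirical distribution $F_n$. For $1\le k\le n$, let $U_{n,k}$ be the law of $k$ successive draws from these points without replacement. Then*
$$
\sup_{A\in\mathcal S_k}\bigl|F_n^k(A)-U_{n,k}(A)\bigr|\le C\,\frac kn , \tag{2}
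$$
*where $C$ depends only on $D,d,r$.*

Both bounds are optimal already for the unweighted sum. Below, $\Phi$ is the standard normal distribution function.

**Theorem 3** *Let $A=\{z\in\mathbb R^k:z_1+\dots+z_k>0\}$.*

(a) *Let $0<\varepsilon\le1/3$. For every estimator of $F^k(A)$ based on $n$ i.i.d. observations, there is a normal $F$ under which its error is at least $\varepsilon$ with probability at least $\Phi(-3\varepsilon\sqrt{n/k})$.*

(b) *For $2\le k\le n$, there is a data set of zeros and ones with $|F_n^k(A)-U_{n,k}(A)|\ge k/(64n)$.*

**Remark 1** The bounds on $D$ and $r$ cannot be dropped. The event $\{\sum_{a<b}\mathbb I_{\{z_a=z_b\}}>0\}$ involves only pairs of coordinates, through a kernel of infinite rank. It has probability zero for continuous $F$, but its bootstrap probability tends to one if $k^2/n\to\infty$.

Next let $F$ be uniform on $[0,1]$, and consider the event that all $k$ coordinates avoid the largest gap in the sample. It is described by $k$ quadratic inequalities and has bootstrap probability one. The gap has length asymptotic to $(\log n)/n$, so the true probability tends to zero if $k\log n/n\to\infty$.

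## 3 Proofs of the main results

Both upper bounds follow by differentiating along a path of product measures. The derivative is an empirical process on $\Omega$, evaluated at an influence function. We split this function into pieces. Their $L^2$ norms decrease quickly, and they lie in slowly increasing multiples of a single class that does not depend on the polynomial.

### 3.1 Preliminaries and lemmas

It suffices to bound differences of expectations of $f=\operatorname{sgn}p$, for $p\in\mathcal P_{k,d}(V)$. Indeed, the indicator of $\Sigma$ is a linear combination of monomials with exponents $e_j\in\{0,1,2\}$, with coefficients bounded in terms of $r$. Moreover,
$$
\prod_j(\operatorname{sgn}p_j)^{e_j}=\operatorname{sgn}\prod_jp_j^{e_j},\qquad \prod_jp_j^{e_j}\in\mathcal P_{k,2rd}(V'),
$$
where $V'$ is spanned by products of $2r$ elements of $V$ and has dimension at most $D^{2r}$.

From now on, $C$ denotes constants depending only on $D$ and $d$, unless stated otherwise. We write $Qg=\int g\,dQ$ and $\|g\|_Q=(Qg^2)^{1/2}$. For a number or vector $y$, put $\langle y\rangle=\min(1,|y|^2)$, with $0/0=0$ and $|y|/0=\infty$ for $y\ne0$. The point $z^{a\to u}$ is $z$ with its $a$th coordinate replaced by $u$. A *random set of rate $\varepsilon$* contains each of $1,\dots,k$ independently with probability $\varepsilon$.

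We use the following known facts.

**(F1)** (Kane [16, Corollaries 3 and 7].) Let $q$ be a polynomial of degree at most $d$, and let $\sigma$ be uniform on $\{-1,1\}^k$. Obtain $\sigma'$ by flipping each coordinate independently with probability $\varepsilon\le1/2$. For $0<\beta<1/2$,
$$
P\bigl(\mathbb I_{\{q(\sigma)>0\}}\ne\mathbb I_{\{q(\sigma')>0\}}\bigr)\le C(d,\beta)\varepsilon^\beta,\qquad
P\bigl(q(\sigma)^2\ge\tfrac14Eq(\sigma)^2\bigr)\ge\tfrac12\,9^{-d}.
$$
The sharp Gotsman–Linial bound of [21] will not be needed.

**(F2)** (Esseen [9].) Let $Y_1,\dots,Y_k$ be independent, and let $(Y_a')$ be an independent copy. For $s>0$,
$$
P\Bigl(\Bigl|\sum_aY_a\Bigr|\le s\Bigr)\le C\Bigl(\sum_aE\bigl\langle(Y_a-Y_a')/s\bigr\rangle\Bigr)^{-1/2},
$$
with an absolute constant $C$.

**(F3)** (Talagrand; see [18, Theorem 4.7].) Let $\xi$ be a vector of independent uniform signs. Let $S$ be the supremum of $|\xi\cdot y|$ over a set of vectors $y$ of length at most $b$. Then $P(S>\operatorname{med}S+bw)\le4e^{-w^2/8}$ for $w>0$.

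**(F4)** (Hoeffding [12]; see [25, Proposition A.1.9].) The expectation of a convex function of the empirical measure of a sample from a finite population is no larger without replacement than with replacement.

We also use symmetrization, the contraction principle and Dudley's entropy bound [18, 25].

Fix a distribution $F$ on $\Omega$. For a probability measure $\lambda$ and a bounded measurable function $w$ on $\Omega^k$, define the normalized influence function
$$
J_\lambda w(u)=\frac1{\sqrt k}\sum_{a=1}^k\int\Bigl\{w(z^{a\to u})-\int w(z^{a\to u'})\,F(du')\Bigr\}\lambda(dz).
$$

**Lemma 1** *Let $\mu=\mu_1\otimes\dots\otimes\mu_k$ and $Q$ be probability measures with $\mu_a\ge\tau F$ and $\mu_a\ge\tau Q$ for all $a$, where $\tau>0$. Then $\|J_\mu w\|_Q\le2\tau^{-1/2}\|w\|_\mu$.*

*Proof* Put $w_a(u)=\int w(z^{a\to u})\mu(dz)-\mu w$. The functions $w_a(z_a)$ are the projections of $w$ on mutually orthogonal subspaces of $L^2(\mu)$, so $\sum_a\|w_a\|_{\mu_a}^2\le\|w\|_\mu^2$. By the Cauchy–Schwarz inequality, $G=k^{-1/2}\sum_aw_a$ has norm at most $\tau^{-1/2}\|w\|_\mu$ in both $L^2(Q)$ and $L^2(F)$. Finally, $J_\mu w=G-FG$. □

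For a product probability measure $\mu$ and $s\ge0$, put
$$
L_p(z,s)=\sum_{a=1}^k\iint\Bigl\langle\frac{p(z^{a\to u})-p(z^{a\to u'})}s\Bigr\rangle\mu_a(du)\mu_a(du').
$$
The next lemma says that a polynomial is rarely much smaller than its gradient. It is a version of Kane's strong anticoncentration [15, 16] and is close to the restriction lemma of [14]. We derive it from (F1). The passage from the cube to general product spaces is a standard device; compare [4].

**Lemma 2** *For every product probability measure $\mu$, every $p\in\mathcal P_{k,d}(V)$, $0<\beta<1/2$ and $y>0$,*
$$
\mu\{z:L_p(z,|p(z)|)>y\}\le C(d,\beta)\,y^{-\beta}.
$$

*Proof* First let $q$ be a polynomial of degree at most $d$ on $\{-1,1\}^k$. Put
$$
\Gamma_R(\sigma)=\frac14\sum_{a\in R}\bigl\{q(\sigma^{a\to1})-q(\sigma^{a\to-1})\bigr\}^2,\qquad c_0=\frac{9^{-d}}4,\qquad A_0=\frac{4d}{c_0}.
$$
On a subcube whose free coordinates are $R$, Parseval's identity gives $E\Gamma_R\le d\,Eq^2$. By Markov's inequality and the second part of (F1), at least a fraction $c_0$ of this subcube satisfies $\Gamma_R\le A_0q^2$.

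Let $\alpha(\varepsilon)=P(\Gamma_R(\sigma)>A_0q(\sigma)^2)$, where $\sigma$ is uniform and $R$ is an independent random set of rate $\varepsilon$. We claim that
$$
\alpha(\varepsilon)\le C(d,\beta)\,\varepsilon^\beta . \tag{3}
$$
Let $K=\lceil4/c_0^2\rceil$ and $\varepsilon\le1/K$. Take independent $\sigma,R_0,R$, where $R_0$ and $R$ have rates $\varepsilon$ and $K\varepsilon$. Obtain $\sigma'$ by resampling the coordinates of $\sigma$ in $R$. Then $\sigma',R_0,R$ are independent. Let $\chi$ be the indicator of $\{\Gamma_{R_0}>A_0q^2\}$. Conditioning on $(\sigma,R_0,R)$ gives
$$
\begin{aligned}
c_0\alpha(\varepsilon)&\le P\bigl(\chi(\sigma)=1,\ \Gamma_R(\sigma')\le A_0q(\sigma')^2\bigr)\\
&\le P\bigl(\chi(\sigma)\ne\chi(\sigma')\bigr)+P\bigl(\chi(\sigma')=1,\ \Gamma_R(\sigma')\le A_0q(\sigma')^2\bigr).
\end{aligned}
$$
The first term is at most $C(d,\beta)(K\varepsilon)^\beta$, by (F1) in degree $2d$.

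For the second term, let $\pi_0$ and $\pi$ be the conditional probabilities, given $\sigma'$, that $\Gamma_{R_0}(\sigma')$ and $\Gamma_R(\sigma')$ exceed $A_0q(\sigma')^2$. The set $R$ can be coupled to contain $K$ independent copies of $R_0$. Hence $1-\pi\le(1-\pi_0)^K$, and
$$
K\pi_0(1-\pi)\le K\pi_0(1-\pi_0)^{K-1}\le1-(1-\pi_0)^K\le\pi .
$$
It follows that
$$
c_0\alpha(\varepsilon)\le C(d,\beta)(K\varepsilon)^\beta+\alpha(K\varepsilon)/K .
$$
The number $M=\sup_{0<\varepsilon\le1}\alpha(\varepsilon)\varepsilon^{-\beta}$ is finite because $\alpha(\varepsilon)\le k\varepsilon$. Since $K^{\beta-1}\le c_0/2$, we get $M\le\max\{K^\beta,\ C(d,\beta)K^\beta/c_0+M/2\}$. This proves (3).

Now draw $x^{1}$ and $x^{-1}$ independently from $\mu$, and put $z_a=x_a^{\sigma_a}$ and $u_a=x_a^{-\sigma_a}$. Then $z$ and $u$ are independent with law $\mu$. Given $x^{\pm1}$, the value $p(z)$ is a polynomial of degree at most $d$ in $\sigma$. With $\delta_a=p(z^{a\to u_a})-p(z)$ and $R$ of rate $\varepsilon$, (3) gives
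$$
P\Bigl(\sum_{a\in R}\delta_a^2>4A_0p(z)^2\Bigr)\le C(d,\beta)\,\varepsilon^\beta . \tag{4}
$$
Put $\tilde L(z)=\sum_aE[\langle\delta_a/p(z)\rangle\mid z]$, so that $L_p(z,|p(z)|)\le4\tilde L(z)$. Given $z$, the sum $\sum_{a\in R}\langle\delta_a/p(z)\rangle$ has mean $\varepsilon\tilde L(z)$ and variance at most its mean. If $\varepsilon\tilde L(z)\ge8A_0$, Chebyshev's inequality shows that it exceeds $4A_0$ with probability at least $1/2$. In that case the event in (4) occurs. Taking $\varepsilon=32A_0/y$ proves the lemma for $y\ge32A_0$. For smaller $y$ it is trivial. □

For $y=(y_0,\dots,y_d)\in\mathbb R^{d+1}$, let $\Psi(y)=y_0/(1+|y|^2)^{1/2}$. This is one coordinate of the unit vector in the direction $(1,y)$, and therefore
$$
|\Psi(y)-\Psi(y')|\le2\min\Bigl\{1,\frac{|y-y'|}{(1+|y'|^2)^{1/2}}\Bigr\}. \tag{5}
$$
Consider the functions $b\Psi(q)+b'$ on $\Omega$, where $q\in V^{d+1}$ and $b,b'\in\mathbb R$. The inequality $t<b\Psi(q(u))+b'$ is decided by the signs of
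$$
t-b',\qquad bq_0(u),\qquad(t-b')^2(1+|q(u)|^2)-b^2q_0(u)^2 .
$$
These three functions of $(u,t)$ lie in a fixed vector space of dimension bounded in terms of $D$. The class is thus a VC-subgraph class of bounded index. By [25, Sect. 2.6], there is $\nu=\nu(D,d)\ge1$ with the following property. For every probability measure $Q$, a subclass with envelope $H$ is covered by at most
$$
(C/\rho)^\nu\ \text{ balls of radius }\rho\|H\|_Q\text{ in }L^2(Q),\qquad0<\rho\le1 . \tag{6}
$$
We now fix
$$
\theta=\frac1{2\nu},\qquad\gamma=\frac12+\frac\theta{384},\qquad\beta=\frac12-\frac\theta{384}.
$$

The following envelope takes the place of a moment condition.

**Lemma 3** *There is a measurable function $H$, determined by $F,V,k$ and $\gamma$, such that $1\le H\le3\sqrt k$, $\|H\|_F\le C$, and*
$$
\min(1,|v(u)|)\le4k^{-1/2}\bigl(1+kF\langle v\rangle\bigr)^\gamma H(u)\qquad\text{for all }v\in V,\ u\in\Omega .
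$$

*Proof* For $j\ge0$, let $B_j=\{v\in V:F\langle v\rangle\le4^j/k\}$ and $H_j=\sup_{v\in B_j}\min(1,|v|)$. This function is measurable because $V$ is separable.

Intersect $B_j$ with a closed ball about zero in any norm on $V$. The resulting set is a compact neighborhood of zero. As in the construction of an Auerbach basis, choose $v_1,\dots,v_D$ in it with the largest absolute determinant. By Cramer's rule, every $v$ in the set is a combination of $v_1,\dots,v_D$ with coefficients in $[-1,1]$. Hence $\langle v\rangle\le D\sum_l\langle v_l\rangle$ pointwise. Letting the radius tend to infinity and using monotone convergence gives $\|H_j\|_F\le D2^j/\sqrt k$.

Put $H=1+\sqrt k\sum_{j\ge0}4^{-\gamma j}H_j$. The two bounds on $H$ follow from $\gamma>1/2$. For the last assertion, take the least $j$ with $v\in B_j$, for which $4^j\le4(1+kF\langle v\rangle)$. □

Let $\mathcal H$ be the class of functions $h=b\Psi(q)+b'$ with $|h|\le H$ everywhere. Let $\mathcal K$ be the class of averages $\int h_\omega\,\pi(d\omega)$ of jointly measurable families in $\mathcal H$, where $\pi$ is a probability measure. The class $\mathcal K$ is convex and symmetric.

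The members of $\mathcal H$ are uniformly bounded and depend continuously, at each point, on finitely many parameters. Rational convex combinations of a countable pointwise dense subset of $\mathcal H$ are therefore dense in $\mathcal K$ in every $L^2(Q)$. Consequently the suprema over $\mathcal K$ below are measurable.

The next lemma is the main step. The idea of smoothing a polynomial threshold function by means of successive derivatives comes from work on pseudorandom generators [15, 17].

**Lemma 4** *Let $\mu$ be a product probability measure with $\mu_a\ge\tau F$ for all $a$, where $\tau>0$. Let $p\in\mathcal P_{k,d}(V)$, $f=\operatorname{sgn}p$ and $\eta\ge2$. There is a measurable $f_\eta:\Omega^k\to[-1,1]$ such that*

(i) *$\mu|f-f_\eta|\le C\eta^{-12}$;*

(ii) *$J_\lambda f_\eta\in C\tau^{-3/4}\eta^{\theta/2}\,\mathcal K$ for every probability measure $\lambda\le2\mu$.*

*Proof* Put $\varepsilon=\eta^{-96}$. After multiplying $p$ by a large positive number, we may assume that $\mu(0<|p|<\varepsilon^{-1/4})\le\varepsilon$. Define random functions by $p_0=p$ and
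$$
p_{j+1}(z)=\sum_{a\in R_j}\bigl\{p_j(z^{a\to u_{ja}})-p_j(z^{a\to u_{ja}'})\bigr\},\qquad0\le j<d .
$$
Here $R_j$ has rate $\varepsilon$, the points $u_{ja}$ and $u'_{ja}$ have law $\mu_a$, and all these choices are independent. Denote them collectively by $\omega$. We have $p_j\in\mathcal P_{k,d-j}(V)$, so $p_d$ does not depend on $z$. Set
$$
\mathbf p=(p_0,\dots,p_d),\qquad N(z)=(1+|\mathbf p(z)|^2)^{1/2},\qquad f_\eta(z)=E_\omega\Psi(\mathbf p(z)).
$$
In the rest of the proof, $z$ has law $\mu$ and is independent of $\omega$. We abbreviate $L_{p_j}$ to $L_j$.

*Step 1: proof of* (i). Given $z$ and $p_j$, the value $p_{j+1}(z)$ is a sum of independent symmetric variables $Y_a$. They satisfy $P(Y_a=0)\ge1/2$ and
$$
\sum_aE\langle Y_a/s\rangle=\varepsilon L_j(z,s). \tag{7}
$$
Truncation at $s$ and Chebyshev's inequality give $P(|\sum_aY_a|>s)\le\varepsilon L_j(z,s)$, and this also holds for $s=0$. Take $s=\varepsilon^{1/4}|p_j(z)|$. By Lemma 2, applied conditionally on $p_j$,
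$$
P\bigl(|p_{j+1}(z)|>\varepsilon^{1/4}|p_j(z)|\bigr)\le E\min\bigl\{1,\varepsilon^{1/2}L_j(z,|p_j(z)|)\bigr\}\le C\varepsilon^{\beta/2}\le C\varepsilon^{1/8}.
$$
Outside these $d$ events and the event $\{0<|p(z)|<\varepsilon^{-1/4}\}$, either $p(z)=0$ or $N(z)^2\le\{1+(d+1)\varepsilon^{1/2}\}p(z)^2$. In both cases $|\Psi(\mathbf p(z))-f(z)|\le(d+1)\varepsilon^{1/2}$. This proves (i).

*Step 2: a moment bound.* We show that
$$
E\,L_j(z,N(z))^\gamma\le C\eta^{\theta/2},\qquad0\le j<d . \tag{8}
$$
Fix $z$, $p_j$ and $y>0$. On $(0,\infty)$, the function $s\mapsto L_j(z,s)$ is continuous and nonincreasing, and it tends to zero at infinity. If it exceeds $y$ somewhere, let $s_*$ be the supremum of the points where it does. Then $L_j(z,s_*)\ge y$, and $L_j(z,N(z))>y$ implies $|p_{j+1}(z)|\le s_*$.

Since $P(Y_a'=0)\ge1/2$, we have $E\langle(Y_a-Y_a')/s\rangle\ge\frac12E\langle Y_a/s\rangle$. Thus (F2) and (7) bound the conditional probability of $L_j(z,N(z))>y$ by $C(\varepsilon y)^{-1/2}$. The same event also implies $L_j(z,|p_j(z)|)>y$, which is determined by $z$ and $p_j$. By Lemma 2,
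$$
P\bigl(L_j(z,N(z))>y\bigr)\le Cy^{-\beta}\min\{1,(\varepsilon y)^{-1/2}\}.
$$
Multiply by $\gamma y^{\gamma-1}$ and integrate. As $0<\gamma-\beta<1/2$, the integral is at most $C\varepsilon^{-(\gamma-\beta)}=C\eta^{\theta/2}$.

*Step 3: one-coordinate sections.* Fix $a$, $\omega$ and all coordinates of $z$ except $z_a$. The function $q_a(u)=\mathbf p(z^{a\to u})$ belongs to $V^{d+1}$. Let $s_a\ge1$ be the least median of $u\mapsto N(z^{a\to u})$ under $\mu_a$, and put
$$
T_a(s)=\iint\Bigl\langle\frac{q_a(u)-q_a(u')}s\Bigr\rangle\mu_a(du)\mu_a(du').
$$
The set $\{u:N(z^{a\to u})\ge s_a\}$ has $\mu_a$-measure at least $1/2$. It therefore contains a point $u_0$ for which $\mathbf v=(q_a-q_a(u_0))/s_a$ satisfies $\mu_a\langle\mathbf v\rangle\le2T_a(s_a)$. Hence $F\langle\mathbf v\rangle\le2T_a(s_a)/\tau$.

By (5), $|\Psi(q_a)-\Psi(q_a(u_0))|\le2\min(1,|\mathbf v|)$ on all of $\Omega$. Apply Lemma 3 to each component of $\mathbf v$. Since $FH\le C\le CH$, we obtain
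$$
|\Psi(q_a)-F\Psi(q_a)|\le m_aH,\qquad m_a=C\tau^{-\gamma}k^{-1/2}\{1+kT_a(s_a)\}^\gamma .
$$
Thus $\Psi(q_a)-F\Psi(q_a)\in m_a\mathcal H$. The positive number $m_a$ is a measurable function of $(z,\omega)$ and does not involve the choice of $u_0$. Averaging over $\omega$ and $\lambda$, and using $\lambda\le2\mu$, gives
$$
J_\lambda f_\eta\in M\mathcal K,\qquad M=C\tau^{-\gamma}\,\frac1k\sum_aE\{1+kT_a(s_a)\}^\gamma .
$$

*Step 4: the size of $M$.* Given $\omega$ and the coordinates other than $z_a$, the event $N(z)\le s_a$ has probability at least $1/2$. On it, $T_a(s_a)\le T_a(N(z))$. By this observation, the concavity of $x^\gamma$ and (8),
$$
\frac1k\sum_aE\{1+kT_a(s_a)\}^\gamma
\le2E\Bigl\{1+\sum_aT_a(N(z))\Bigr\}^\gamma
\le2E\Bigl\{1+\sum_{j<d}L_j(z,N(z))\Bigr\}^\gamma
\le C\eta^{\theta/2}.
$$
Since $\gamma\le3/4$ and $\tau\le1$, this proves (ii). □

For a probability measure $Q$ on $\Omega$, define
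$$
W_{n,\eta}(Q)=\sup_{g\in\mathcal K}\bigl\{\sqrt n\,|(Q-F)g|-\eta(\|g\|_Q+\|g\|_F)\bigr\}.
$$
This is nonnegative, and it is convex in $Q$ because $\|g\|_Q$ is concave in $Q$. By homogeneity,
$$
\sqrt n\,|(Q-F)g|\le\eta(\|g\|_Q+\|g\|_F)+MW_{n,\eta}(Q)\qquad\text{for }g\in M\mathcal K . \tag{9}
$$
The penalty is in the spirit of offset Rademacher processes [19]. The projection argument in the next proof follows [6].

**Lemma 5** *There is a constant $\eta_*\ge8$ with the following property. If $F_n$ is the empirical distribution of $n\ge k$ i.i.d. observations from $F$, $1\le x\le\sqrt{n/k}$ and $\eta\ge\eta_*x$, then*
$$
E\bigl(W_{n,\eta}(F_n)-Cx\eta^{-\theta}\bigr)_+\le C\eta^{-\theta}e^{-x^2}.
$$

*Proof* Let $X_1',\dots,X_n'$ be an independent sample, with empirical distribution $F_n'$, and let $E'$ denote expectation over it. Let $y(g)\in\mathbb R^n$ have coordinates $\{g(X_i)-g(X_i')\}/\sqrt n$. Then
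$$
\sqrt n(F_n-F)g=E'\sum_iy_i(g),\qquad E'|y(g)|\le\|g\|_{F_n}+\|g\|_F .
$$
By Jensen's inequality and random exchange of $X_i$ with $X_i'$, it suffices to prove the bound with $W_{n,\eta}(F_n)$ replaced by
$$
U=\sup_{g\in\mathcal K}\{\xi\cdot y(g)-\eta|y(g)|\},
$$
where $\xi$ is an independent vector of uniform signs.

Condition on both samples. Put $Q=(F_n+F_n')/2$ and $B=2\|H\|_Q$, so that $|y(g)|\le2\|g\|_Q\le B$. Let $\rho=\eta^{-1/\nu}$. By (6), the set $y(\mathcal H)$ has a $\rho B$-net with at most $C\eta$ elements. Let $\Pi$ be the orthogonal projection on their span. Then
$$
U\le B(|\Pi\xi|-\eta)_++S,\qquad S=\sup_{h\in\mathcal H}|\xi\cdot(I-\Pi)y(h)| .
$$
We have $E_\xi|\Pi\xi|^2\le C\eta$. For large $\eta_*$, the median of $|\Pi\xi|$ is therefore at most $\eta/2$, and (F3) gives
$$
E_\xi(|\Pi\xi|-\eta)_+\le Ce^{-\eta^2/32}\le C\eta^{-\theta}e^{-x^2}.
$$
The vectors $(I-\Pi)y(h)$ have length at most $\rho B$. By (6) and Dudley's bound,
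$$
E_\xi S\le CB\int_0^\rho\sqrt{\log(C/s)}\,ds\le CB\rho^{1/2}=CB\eta^{-\theta}.
$$
Applying (F3) to $S$ as well, we find a constant $C_1$ such that
$$
E_\xi(U-C_1Bx\eta^{-\theta})_+\le CB\eta^{-\theta}e^{-x^2}. \tag{10}
$$

It remains to control $B$, for which $EB\le C$. The variable $nB^2/(18k)$ is a sum of $2n$ independent terms in $[0,1]$, with total mean at most $Cn/k$. Hence $P(B>b)\le\exp\{-(n/k)(b^2/18-C)\}$. For a large constant $b_0$, this gives $E(B-b_0)_+\le e^{-2n/k}\le e^{-2x^2}$. The lemma follows from (10) and
$$
(U-C_1b_0x\eta^{-\theta})_+\le(U-C_1Bx\eta^{-\theta})_++C_1x\eta^{-\theta}(B-b_0)_+ .\qquad\square
$$

### 3.2 Proofs of the theorems

*Proof of Theorem 1* Suppose first that $1\le x\le\sqrt{n/k}$. Put
$$
\eta_l=2^l\eta_*x,\qquad Z_m=\sum_{l\ge0}\eta_l^{\theta/2}W_{n,\eta_l}(F_m),\qquad m\ge n .
$$
Fix the data, an integer $m\ge n$ and a function $f=\operatorname{sgn}p$. For $0<t<1$, let $\mu^{(t)}=\{(1-t)F+tF_m\}^k$. Differentiating this product gives
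$$
F_m^kf-F^kf=\sqrt k\int_0^1(F_m-F)J_{\mu^{(t)}}f\,dt . \tag{11}
$$

Fix $t$, and apply Lemma 4 with $\mu=\mu^{(t)}$ and $\tau=t(1-t)$. Put
$$
w_0=f_{\eta_0},\qquad w_l=f_{\eta_l}-f_{\eta_{l-1}}\quad(l\ge1), \tag{12}
$$
and $g_l=J_\mu w_l$. Then $g_l\in C\tau^{-3/4}\eta_l^{\theta/2}\mathcal K$. Also $\|w_0\|_\mu\le1$, and $\|w_l\|_\mu\le C\eta_l^{-6}$ for $l\ge1$.

By Lemma 1, $\sum_lg_l$ converges to $J_\mu f$ in both $L^2(F)$ and $L^2(F_m)$. Apply (9) to $g_l$ with $\eta=\eta_l$, use Lemma 1 again, and sum over $l$:
$$
\sqrt n\,|(F_m-F)J_\mu f|\le C\tau^{-1/2}\Bigl(\eta_0+\sum_{l\ge1}\eta_l^{-5}\Bigr)+C\tau^{-3/4}Z_m\le C\tau^{-3/4}(x+Z_m).
$$
The right side does not depend on $p$ and is integrable in $t$. By (11) and the reduction at the start of Sect. 3.1,
$$
\Delta_{m,k}\le C\sqrt{k/n}\,(x+Z_m)\qquad\text{for all }m\ge n, \tag{13}
$$
where constants may now also depend on $r$.

Summing Lemma 5 over $l$ gives $E(Z_n-Cx)_+\le Ce^{-x^2}$. For each $g$, the pair $(F_mg,F_mg^2)$ is a reverse martingale in $m$ with respect to the exchangeable $\sigma$-fields. The expression inside the supremum defining $W_{n,\eta}(F_m)$ is a convex function of this pair. Hence $(Z_m-Cx)_+$, $m\ge n$, is a reverse submartingale. Doob's inequality and (13) give constants $C_1\ge1$ and $C_2\ge e$ such that
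$$
P\Bigl(\sup_{m\ge n}\Delta_{m,k}>C_1x\sqrt{k/n}\Bigr)\le C_2e^{-x^2}.
$$
This bound is trivial for $0<x<1$. It is also trivial for $x>\sqrt{n/k}$, because $\Delta_{m,k}\le1$. So it holds for all $n,k$ and $x>0$. Since $\min(1,C_2e^{-x^2})\le2\exp(-x^2/\log_2C_2)$, inequality (1) follows.

For the almost sure assertion, note that $\Delta_{n,k}$ is nondecreasing in $k$. The numbers $K_j=\max\{k_n:2^j\le n<2^{j+1}\}$ satisfy $2^{-j}K_j\log j\to0$. Apply (1) with $(n,k)=(2^j,K_j)$, and then the Borel–Cantelli lemma. □

*Proof of Theorem 2* We may assume $k\le n/2$. We use Sect. 3.1 with $F$ equal to the empirical distribution of $x_1,\dots,x_n$. Let $Y_1,\dots,Y_{k+1}$ be drawn without replacement, and let $Q$ be the empirical distribution of $Y_1,\dots,Y_k$. For $f=\operatorname{sgn}p$ and $0\le t\le1$, put
$$
\lambda_a=(1-t)F+t\delta_{Y_a},\qquad\lambda=\lambda_1\otimes\dots\otimes\lambda_k,\qquad\varphi(t)=E[\lambda f].
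$$
Then $\varphi(0)=F^kf$ and $\varphi(1)=U_{n,k}f$.

*Step 1: the derivative.* With $G_a(u)=\int f(z^{a\to u})\lambda(dz)$, we have
$$
\varphi'(t)=\sum_aE[G_a(Y_a)-FG_a].
$$
The function $G_a$ involves neither $Y_a$ nor $Y_{k+1}$, so $EG_a(Y_a)=EG_a(Y_{k+1})$ by exchangeability. Given the first $k$ draws, $Y_{k+1}$ has law $(nF-kQ)/(n-k)$. Therefore
$$
\varphi'(t)=-\frac k{n-k}\,E\bigl[\sqrt k\,(Q-F)J_\lambda f\bigr]. \tag{14}
$$
Fix $0<t<1$ and put $\tau=(1-t)/2$. By (14), it suffices to prove
$$
E\bigl|\sqrt k\,(Q-F)J_\lambda f\bigr|\le C\tau^{-3/4}. \tag{15}
$$

*Step 2: the decomposition.* The measures $\lambda_a$ need not dominate a fixed multiple of $Q$. To control norms in $L^2(Q)$, we smooth with respect to a slightly different product measure. Put
$$
B=\|H\|_Q\ge1,\qquad\zeta(du)=B^{-2}H(u)^2Q(du),\qquad\mu_a=\Bigl(1-\frac1{2k}\Bigr)\lambda_a+\frac1{2k}\zeta .
$$
Then $\mu_a\ge\tau F$. Let $\lambda^{(a)}$ be $\lambda$ with its $a$th factor replaced by $\zeta$. Expanding $\mu=\mu_1\otimes\dots\otimes\mu_k$ gives
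$$
\mu\ge\frac12\lambda+\frac1{4k}\sum_a\lambda^{(a)} . \tag{16}
$$
Apply Lemma 4 to this $\mu$ with $\eta_l=2^l\eta_*$. Define $w_l$ by (12), and put $g_l=J_\lambda w_l$. For every $l\ge0$,
$$
|w_l|\le2,\qquad\mu|w_l|\le C\eta_l^{-12},\qquad g_l\in M_l\mathcal K,\qquad M_l=C\tau^{-3/4}\eta_l^{\theta/2}.
$$
Lemma 1, applied to $\lambda$, and (16) give
$$
\|g_l\|_F\le C\tau^{-1/2}\eta_l^{-6}. \tag{17}
$$
They also show that $\sum_lg_l=J_\lambda f$ in $L^2(F)$, and hence at every data point.

*Step 3: the norms in $L^2(Q)$.* Let $\Omega_l=\{H^2>k\eta_l^{-8}\}$. By (16) and $F\le\lambda_a/\tau$,
$$
\zeta|g_l|\le\frac1{\sqrt k}\sum_a\bigl(\lambda^{(a)}|w_l|+\tau^{-1}\lambda|w_l|\bigr)\le C\sqrt k\,\tau^{-1}\eta_l^{-12}.
$$
On $\Omega_l$ we have $Q\le B^2\eta_l^8k^{-1}\zeta$. As $|g_l|\le4\sqrt k$, it follows that
$$
Q(g_l^2\mathbb I_{\Omega_l})\le CB^2\tau^{-1}\eta_l^{-4}. \tag{18}
$$
On the complement,
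$$
Q(g_l^2\mathbb I_{\Omega_l^c})\le\|g_l\|_F^2+M_l^2S_l,\qquad
S_l=\sup_{g\in\mathcal K}\bigl|(Q-F)(g^2\mathbb I_{\Omega_l^c})\bigr| . \tag{19}
$$
The set $\Omega_l$ is not random, and $S_l$ is convex in $Q$. By (F4), we may bound $ES_l$ using an i.i.d. sample $X_1,\dots,X_k$ from $F$. Members of $\mathcal K$ are bounded by $\sqrt k\,\eta_l^{-4}$ on $\Omega_l^c$. Symmetrization, contraction, Dudley's bound and (6) give
$$
ES_l\le C\sqrt k\,\eta_l^{-4}\,E\sup_{h\in\mathcal H}\Bigl|\frac1k\sum_{i=1}^k\xi_ih(X_i)\Bigr|\le C\eta_l^{-4}\|H\|_F\le C\eta_l^{-4}. \tag{20}
$$

*Step 4: summation.* Use (9) with $k$ in place of $n$, together with (17)–(19):
$$
\bigl|\sqrt k\,(Q-F)J_\lambda f\bigr|\le C\tau^{-3/4}\sum_{l\ge0}\Bigl\{B\eta_l^{-1}+\eta_l^{1+\theta/2}S_l^{1/2}+\eta_l^{\theta/2}W_{k,\eta_l}(Q)\Bigr\}.
$$
Here $EB\le\|H\|_F\le C$. By (F4) and Lemma 5 with sample size $k$ and $x=1$, we have $EW_{k,\eta_l}(Q)\le C\eta_l^{-\theta}$. With (20), the expectation of the $l$th term is at most
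$$
C\bigl(\eta_l^{-1}+\eta_l^{\theta/2-1}+\eta_l^{-\theta/2}\bigr).
$$
These bounds are summable. This proves (15) and the theorem. □

*Proof of Theorem 3* (a) Let $F_\pm=N(\pm3\varepsilon/\sqrt k,1)$. Then $F_\pm^k(A)=\Phi(\pm3\varepsilon)$. These values differ by at least $2\varepsilon$, since $\Phi(y)-1/2\ge y/3$ on $[0,1]$. An estimate cannot have error less than $\varepsilon$ for both. The two error probabilities therefore sum to at least one minus the total variation distance between $F_+^n$ and $F_-^n$. This quantity equals $2\Phi(-3\varepsilon\sqrt{n/k})$.

(b) Take $m=\lfloor n/k\rfloor$ ones and $n-m$ zeros. Then $F_n^k(A^c)=(1-m/n)^k\ge1/4$. Since $mk\ge n/2$,
$$
\frac{U_{n,k}(A^c)}{F_n^k(A^c)}=\prod_{j=0}^{k-1}\Bigl\{1-\frac{mj}{(n-j)(n-m)}\Bigr\}\le\exp\Bigl\{-\frac{mk(k-1)}{2n^2}\Bigr\}\le e^{-k/(8n)}.
$$
The difference is at least $(1-e^{-k/(8n)})/4\ge k/(64n)$. □

## 4 Application to tests of local spatial association

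### 4.1 The statistics covered

Let $X_1,\dots,X_n$ be observed at $n$ locations. Suppose that location $i$ has neighbors $j_1,\dots,j_{k_i}$, all different from $i$. Consider a statistic
$$
T_i=t_i(X_{j_1},\dots,X_{j_{k_i}}).
$$
The function $t_i$ may depend measurably on the data, but only through $X_i$ and the unordered collection of the other observations. We assume that $t_i$ is always of type $(V,d,r)$. The bootstrap version $T_i^*$ is obtained by keeping $t_i$ fixed and drawing its $k_i$ arguments from $F_n$.

With $S^2=n^{-1}\sum_j(X_j-\bar X)^2$ and arbitrary real weights $w_{ij}$ on the neighbors, this includes
$$
G_i=\frac{\sum_jw_{ij}X_j}{\sum_{j\ne i}X_j},\qquad
I_i=\frac{(X_i-\bar X)\sum_jw_{ij}(X_j-\bar X)}{S^2},\qquad
c_i=\frac{\sum_jw_{ij}(X_i-X_j)^2}{S^2},
$$
whenever the denominators are nonzero. Here $V=\operatorname{span}(1,x,x^2)$ and $d=r=1$.

The numerator of LOSH with squared residuals is a quadratic form in the observations within two steps of location $i$. It is covered with $d=2$, where $k_i$ counts those observations. If the global denominator of LOSH is held fixed, the resulting $p$-value is that of the numerator. Moran's statistic in a moving window is a ratio of two quadratic forms and is covered with $d=r=2$. Taking $\Omega=\mathbb R^2$ covers geographically weighted correlations.

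### 4.2 Null distributions and p-values

Let $\mathcal G_i$ be the $\sigma$-field of events that are invariant under all permutations of the observations fixing $X_i$. If the observations are exchangeable, the law of $T_i$ given $\mathcal G_i$ is the conditional permutation distribution of [1]. Let $p_i$ be the upper-tail $p$-value computed from that permutation distribution. Let $p_i^*=P^*(T_i^*\ge T_i)$ be the bootstrap $p$-value, where $P^*$ denotes probability under resampling.

**Corollary 1** *In the setting of Sect. 4.1, there is $C=C(D,d,r)$ such that $|p_i^*-p_i|\le Ck_i/n$ for every data set and every location. If $X_1,\dots,X_n$ are exchangeable, then almost surely, for all $i$,*
$$
\sup_{x\in\mathbb R}\bigl|P^*(T_i^*\le x)-P(T_i\le x\mid\mathcal G_i)\bigr|\le C\,\frac{k_i}n .
$$
*In that case, $P(p_i^*\le\alpha)\le\alpha+Ck_i/n$ for every $\alpha\in(0,1)$.*

*Proof* Removing $X_i$ from the resampling pool changes the law of $k_i$ bootstrap draws by at most $k_i/n$ in total variation. Apply Theorem 2 to the remaining $n-1$ observations and the sets $\{t_i\le x\}$. Taking left limits in $x$ gives the comparison of upper tails. The last assertion follows from $P(p_i\le\alpha)\le\alpha$. □

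The corollary also compares significance maps. Put $k=\max_ik_i$. Suppose that the Benjamini–Hochberg procedure at level $\alpha$, applied to either family of $p$-values, selects $m\ge1$ locations. Their $p$-values in the other family are at most $(\alpha m+Ck)/n$. All of them are therefore selected from that family at level $\alpha+Ck/m$. This compares the two maps; it does not establish false discovery rate control for either.

**Remark 2** In [20], the global factors are recomputed from $n$ resampled values, and the target is the unconditional law of the statistic. The theorems there are therefore not special cases of Corollary 1.

Without assumptions on $F$, that unconditional law cannot be estimated uniformly by any method. Consider $G_i$ with one neighbor of weight one. Let $F$ be uniform on $[1,2]$, and let $F'=(1-1/n)F+\delta_{10n}/n$. The event $\{G_i\le1/(5n)\}$ is impossible under $F$, while its probability under $F'$ tends to $1-e^{-1}$. Yet the laws of the two samples are within $3/4$ in total variation.

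## 5 Final remarks

For statistics of bounded polynomial complexity, the worst-case accuracy of the bootstrap is governed by $k/n$. The error has order $\sqrt{k/n}$ relative to the law under independent sampling, and order $k/n$ relative to the permutation law. With global factors held fixed, this supplies the common framework and the convergence rates asked for in [20], uniformly over populations and weights.

The constants in the proofs are not numerically useful, and their best dependence on $D$, $d$ and $r$ is open. LOSH with absolute residuals is not covered, because its level sets require a growing number of inequalities. Tests of local association in the presence of global autocorrelation involve a different null hypothesis and are not addressed here.
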